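\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the tracking bound for\\ online optimisation with forward gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward gradients let a solver follow a changing cost using directional derivatives alone. Mafakheri, Shames and Manton stated a bound on the tracking error of this method for smooth costs under the Polyak-{\L}ojasiewicz condition. We prove their inequality from the definitions, using one penalised minimisation, one Gaussian average and one scalar recursion. The proof needs no gradient flow, variational principle or imported variance estimate, and it allows larger step-sizes. The inequality contains a parameter $\gamma$, taken from an interval $(0,\tilde\gamma)$. We obtain it for all $\gamma\le(1-1/e)\tilde\gamma$, and on the whole interval when the number of updates per time step is at most one plus the condition number. A quadratic example shows that the inequality is false on the whole interval in general, and that the constant $1-1/e$ is optimal.
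\end{abstract}

\section{Introduction}

Forward-mode automatic differentiation returns a directional derivative during a single evaluation of a function. Multiplying this derivative by its direction gives a substitute for the gradient that requires no backward pass \citep{baydin}. For $f:\R^m\to\R$ and $U\sim\mathcal N(0,I_m)$, this \emph{forward gradient} is $\langle\nabla f(x),U\rangle U$.

In online optimisation the solver meets a sequence of costs $\cL_0,\cL_1,\dots$ on $\R^m$ and has time for $\ell\ge1$ updates on each. From a given point $x_0$, it computes
\begin{equation}\label{alg}
x_{k+1}^{(i+1)}=x_{k+1}^{(i)}-\alpha\,\big\langle\nabla\cL_k(x_{k+1}^{(i)}),U_{k+1}^{(i)}\big\rangle\,U_{k+1}^{(i)},
\qquad i=0,\dots,\ell-1,
\end{equation}
where $x_{k+1}^{(0)}=x_k$, $x_{k+1}=x_{k+1}^{(\ell)}$, and the directions are independent standard normal vectors. The aim is to keep $x_k$ close to the set $\cX_k^*$ on which $\cL_k$ takes its least value $\cL_k^*$.

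The main result of \citet[Theorem~17]{msm} concerns $\beta$-smooth costs that satisfy a Polyak-{\L}ojasiewicz (PL) condition with constant $\mu$ and have drift bounds $\eta_0,\eta^*$ (Assumptions~\ref{a:pl} and~\ref{a:drift} below). For $0<\alpha<\frac{2}{\beta(m+4)}$ it states that
\begin{equation}\label{target}
\E\dist^2(x_{k+1},\cX_{k+1}^*)\le\frac{\eta_0+\eta^*}{\mu^2\gamma\ell}
+\frac2\mu(1-2\mu\gamma\ell)^k\big(\cL_0(x_0)-\cL_0^*\big),
\end{equation}
where $\gamma\in(0,\tilde\gamma)$ and
\begin{equation}\label{gtilde}
\tilde\gamma=\min\Big\{\gamma_0,\frac1{2\mu\ell}\Big\},\qquad
\gamma_0=\alpha\Big(1-\frac\beta2(m+4)\alpha\Big).
\end{equation}

The quantifier on $\gamma$ matters. The original proof ends by choosing $\gamma$ in this interval. Read as a claim about a suitable $\gamma$, the theorem is true, and we prove it with explicit values. Read as a claim about every $\gamma$ in the interval, it is false for large $\ell$, so some restriction is unavoidable. This paper contributes the following.
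\begin{itemize}
\item We give a short, self-contained proof of \eqref{target} for all $\gamma$ up to an explicit threshold $\gamma_*$ (Theorem~\ref{t:main}). It covers the larger range $\alpha<\frac2{\beta(m+2)}$ and does not need the term $\eta^*$.
\item We show that $\gamma_*\ge(1-1/e)\tilde\gamma$ always, and that $\gamma_*\ge\tilde\gamma$ when $\ell\le1+\beta/\mu$ (Corollary~\ref{c:range}). The constant $1-1/e$ is optimal, and for $\mu=\beta$ so is $\gamma_*$ itself (Section~\ref{s:example}).
\item We recover the other two convergence theorems of \citet{msm}. The one for a fixed cost is a step in our proof (Remark~\ref{r:static}). The proximal one holds because its hypotheses force every cost to be constant (Proposition~\ref{p:prox}).
\end{itemize}

Section~\ref{s:related} describes earlier arguments and what we take from them. Section~\ref{s:prelim} bounds distances by cost values, and Section~\ref{s:main} bounds the cost values along the iteration. Section~\ref{s:example} contains the example, and Section~\ref{s:concl} sums up.

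\section{Related works}\label{s:related}

\emph{PL condition and quadratic growth:} The PL condition goes back to \citet{polyak}. To pass from cost values to distances, \citet{msm} quote the theorem of \citet{karimi} that PL implies quadratic growth. This is the substantial outside ingredient of their proof, and \citet{retro} single it out as the one difficult implication among the conditions they compare. The usual proof constructs the gradient flow and bounds the length of its trajectories \citep{otto,karimi,rebjock}. A second proof applies an error bound for slopes, which rests on Ekeland's variational principle, to the square root of the cost; see \citet{ioffe} and the proof of Theorem~3.1 in \citet{liao}. Lemma~\ref{l:qg} keeps the idea of this second proof and removes the general theory. It uses the fact that in finite dimensions Ekeland's principle can be replaced by minimising with a norm penalty \citep{hu}. Neither the lemma's statement nor this device is new.

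\emph{Static cost functions:} \citet{ns} analysed descent along Gaussian directions. Their second-moment bound, with constant $m+4$, is also quoted by \citet{msm}. The exact constant $m+2$ is a standard Gaussian moment, used for forward gradients by \citet{bos} among others. Theorem~\ref{t:static} is the familiar PL argument for gradient estimates with relative noise \citep{vaswani}, with the mean and the second moment handled in one scalar average.

\emph{Time-varying cost functions:} A recursion of the form ``contraction plus drift'' under the PL condition appears in \citet{kim}, for one update per time step and additive gradient errors. \citet{msm} treat $\ell$ updates by summing the decreases of the inner steps, and then split the optimality gap into four differences. Our proof needs neither the sum nor the splitting. All our comments and theorem numbers refer to the arXiv version of their paper; we have not compared it with the later proceedings version.

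\section{Notation and Preliminaries}\label{s:prelim}

The inner product and norm on $\R^m$ are Euclidean, and $\dist(x,\cX)=\inf_{y\in\cX}\|x-y\|$. For closed non-empty $\cX$ this equals $\|x-\pi_\cX(x)\|$, where $\pi_\cX(x)$ is any nearest point, which is the notation of \citet{msm}.

\begin{definition}
A differentiable $f:\R^m\to\R$ is \emph{$\beta$-smooth} if $\nabla f$ is $\beta$-Lipschitz.
\end{definition}

For such a function,
\begin{equation}\label{descent}
f(x+d)=f(x)+\int_0^1\langle\nabla f(x+td),d\rangle\,dt
\le f(x)+\langle\nabla f(x),d\rangle+\frac\beta2\|d\|^2 .
\end{equation}

\begin{definition}
Let $\mu>0$. A differentiable $f:\R^m\to[0,\infty)$ is \emph{$\mu$-PL$^*$} if
\begin{equation}\label{pl}
\|\nabla f(x)\|^2\ge2\mu f(x)\qquad\text{for all }x\in\R^m .
\end{equation}
\end{definition}

If $f$ has both properties, then \eqref{descent} with $d=-\nabla f(x)/\beta$ gives $0\le(1-\mu/\beta)f(x)$. Thus $\mu>\beta$ forces $f\equiv0$, and there is nothing to track. We take $\mu\le\beta$ throughout.

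\subsection{Quadratic growth under the PL condition}

Condition \eqref{pl} says that $\|\nabla\sqrt f\|\ge\sqrt{\mu/2}$ wherever $f>0$. So if a penalty of smaller slope is added to $\sqrt f$, the sum can be least only at a zero of $f$.

\begin{lemma}\label{l:qg}
If $f$ is $\mu$-PL$^*$, then $\cX^*=\{f=0\}$ is non-empty and $\dist^2(x,\cX^*)\le\frac2\mu f(x)$ for all $x$.
\end{lemma}

\begin{proof}
Fix $x$ and $0<c<\sqrt{\mu/2}$. The function $z\mapsto\sqrt{f(z)}+c\|z-x\|$ is continuous and tends to infinity with $\|z\|$, so it has a minimiser $y$. By the triangle inequality,
\[
\sqrt{f(z)}\ge\sqrt{f(y)}-c\|z-y\|\qquad\text{for all }z .
\]
If $f(y)>0$, this gives $\|\nabla\sqrt f(y)\|\le c$, contrary to \eqref{pl}. Hence $f(y)=0$, and comparing the values at $y$ and $x$ gives $c\|y-x\|\le\sqrt{f(x)}$. So $\dist(x,\cX^*)\le\sqrt{f(x)}/c$. Let $c\uparrow\sqrt{\mu/2}$.
\end{proof}

\section{Optimisation with forward gradients}\label{s:main}

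In this section $0<\alpha<\frac2{\beta(m+2)}$, and we put
\begin{equation}\label{q}
q=1-2\mu\alpha+\mu\beta(m+2)\alpha^2,\qquad \gamma_*=\frac{1-q^\ell}{2\mu\ell}.
\end{equation}
The bound on $\alpha$ gives $q<1$, and $\mu\le\beta$ gives $q>(1-\mu\alpha)^2\ge0$.

\subsection{Fixed cost functions}

One update multiplies the expected cost by at most $q$.

\begin{theorem}\label{t:static}
Let $f$ be $\beta$-smooth and $\mu$-PL$^*$, and let $U\sim\mathcal N(0,I_m)$. Then, for every $x$,
\[
\E f\big(x-\alpha\langle\nabla f(x),U\rangle U\big)\le q\,f(x).
\]
\end{theorem}

\begin{proof}
Write $p=\nabla f(x)$. By \eqref{descent}, the left side is at most
\[
f(x)-\alpha\,\E\Big[\langle p,U\rangle^2\Big(1-\frac{\alpha\beta}2\|U\|^2\Big)\Big]
=f(x)-\alpha\Big(1-\frac{\alpha\beta}2(m+2)\Big)\|p\|^2 .
\]
To see the equality, expand $\langle p,U\rangle^2=\sum_{i,j}p_ip_jU_iU_j$. The terms with $i\ne j$ are odd in $U_i$, while $\E U_i^2=1$ and $\E[U_i^2\|U\|^2]=3+(m-1)$. The coefficient of $\|p\|^2$ is negative, so \eqref{pl} gives the claim.
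\end{proof}

\begin{remark}\label{r:static}
For $\alpha=\frac1{\beta(m+4)}$ we have $q\le1-\frac\mu{\beta(m+4)}$. Iterating Theorem~\ref{t:static} with $f=\cL-\cL^*$ therefore gives the linear rate for a fixed PL cost $\cL$ in \citet[Theorem~13]{msm}.
\end{remark}

\subsection{Time-varying cost functions}

The hypotheses are those of \citet[Theorem~17]{msm}.

\begin{assumption}\label{a:pl}
Every $\cL_k$ is $\beta$-smooth and $\mu$-PL$^*$.
\end{assumption}

\begin{assumption}\label{a:drift}
For some $\eta_0,\eta^*\ge0$ and all $k$, we have $\cL_{k+1}\le\cL_k+\eta_0$ on $\R^m$ and $\cL_{k+1}^*\le\cL_k^*+\eta^*$.
\end{assumption}

By Lemma~\ref{l:qg}, Assumption~\ref{a:pl} implies that $\cX_k^*\ne\emptyset$ and $\cL_k^*=0$. We shall not need $\eta^*$.

\subsubsection{Tracking error of the forward gradient method}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:pl} and~\ref{a:drift} hold and let $0<\alpha<\frac2{\beta(m+2)}$. For every $\gamma\in(0,\gamma_*]$ and $k\ge0$, the iterates \eqref{alg} satisfy
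\begin{equation}\label{main}
\E\dist^2(x_k,\cX_k^*)\le\frac{\eta_0}{\mu^2\gamma\ell}+\frac2\mu(1-2\mu\gamma\ell)^k\,\cL_0(x_0).
\end{equation}
In particular, \eqref{target} holds.
\end{theorem}

\begin{proof}
Put $a_k=\E\cL_k(x_k)$ and $s=2\mu\gamma\ell$, so that $0<q^\ell\le1-s<1$. Each direction is independent of the point at which it is used. We may therefore condition on that point and apply Theorem~\ref{t:static} to each of the $\ell$ updates:
\[
a_{k+1}\le\eta_0+\E\cL_k(x_{k+1})\le\eta_0+q^\ell a_k\le\eta_0+(1-s)a_k .
\]
By induction, $a_k\le\eta_0/s+(1-s)^ka_0$, and Lemma~\ref{l:qg} turns this into \eqref{main}. At index $k+1$, the right side of \eqref{main} is at most that of \eqref{target}.
\end{proof}

It remains to compare $\gamma_*$ with $\tilde\gamma$.

\begin{corollary}\label{c:range}
Let Assumptions~\ref{a:pl} and~\ref{a:drift} hold and let $0<\alpha<\frac2{\beta(m+4)}$. Then \eqref{target} holds for all $0<\gamma\le(1-1/e)\tilde\gamma$. If $\ell\le1+\beta/\mu$, it holds for all $0<\gamma\le\tilde\gamma$.
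\end{corollary}

\begin{proof}
Let $\delta=1-q=2\mu(\gamma_0+\beta\alpha^2)$, so that $2\mu\tilde\gamma\le\delta\le2\mu\alpha$. Since $\sigma=2\mu\tilde\gamma\ell$ lies in $(0,1]$, concavity gives
\[
1-q^\ell\ge1-e^{-\sigma}\ge(1-1/e)\sigma ,
\]
that is, $\gamma_*\ge(1-1/e)\tilde\gamma$. For the second claim, $(1-\delta)^\ell\le1-\ell\delta+\binom\ell2\delta^2$ gives
\[
\gamma_*\ge\frac\delta{2\mu}-\frac{(\ell-1)\delta^2}{4\mu}
\ge\gamma_0+\alpha^2\big(\beta-(\ell-1)\mu\big)\ge\tilde\gamma .\qedhere
\]
\end{proof}

\begin{remark}
For arbitrary $\ell$ and every $\gamma\in(0,\tilde\gamma)$, the proof above shows that $\gamma_*\ge(1-1/e)\gamma$ and $q\le1-2\mu\gamma$. Using \eqref{main} at $\gamma_*$ gives a form of \eqref{target} that is valid on the whole interval:
\[
\E\dist^2(x_k,\cX_k^*)\le\frac e{e-1}\cdot\frac{\eta_0}{\mu^2\gamma\ell}+\frac2\mu(1-2\mu\gamma)^{\ell k}\,\cL_0(x_0).
\]
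The asymptotic bound on cost values in \citet[equation~(21)]{msm} holds on the whole interval with no change. Indeed, $1-q^\ell\ge\ell(1-q)q^\ell$, so
\[
\limsup_{k\to\infty}\E\cL_k(x_{k+1})\le q^\ell\limsup_{k\to\infty}a_k
\le\frac{q^\ell\eta_0}{1-q^\ell}\le\frac{\eta_0}{2\mu\gamma\ell}.
\]
\end{remark}

\begin{remark}
Suppose that the costs satisfy only the ordinary PL condition, meaning that each $\cL_k-\cL_k^*$ is $\mu$-PL$^*$. Theorem~\ref{t:main} applies to these differences with drift $\eta_0+\eta^*$ and again gives \eqref{target}, provided that $\eta^*$ bounds the decrease $\cL_k^*-\cL_{k+1}^*$.
\end{remark}

\subsubsection{Proximal gradient with forward gradients}

\citet[Theorem~26]{msm} also bound the tracking error for composite costs $\cL=g+h$ with $h$ convex. They assume bounded gradients and subgradients, together with the proximal-PL condition: for all $x\in\R^m$,
\begin{equation}\label{proxpl}
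\mu\big(\cL(x)-\cL^*\big)\le-\beta\min_y\Big\{\langle\nabla g(x),y-x\rangle+\frac\beta2\|y-x\|^2+h(y)-h(x)\Big\}.
\end{equation}
For smooth costs, a global gradient bound is known to conflict with the PL condition \citep[Section~3]{retro}. The same is true here. The proof, in Appendix~\ref{app}, uses the penalty of Lemma~\ref{l:qg} with a maximum in place of a minimum.

\begin{proposition}\label{p:prox}
Let $g:\R^m\to\R$ be differentiable with $\|\nabla g\|\le c_1$, and let $h:\R^m\to\R$ be convex with all subgradients of norm at most $c_2$. If $\cL=g+h$ has finite infimum $\cL^*$ and satisfies \eqref{proxpl}, then $\cL$ is constant.
\end{proposition}

Under the hypotheses of that theorem we thus have $\cX_k^*=\R^m$ for every $k$. The tracking error is zero, and the stated bound holds for any algorithm.

\section{Illustrative Example}\label{s:example}

Take $\cL_k(x)=\frac\mu2\|x\|^2$ for all $k$, with $x_0\ne0$. Both assumptions hold, with $\eta_0=\eta^*=0$ and any $\beta\ge\mu$. For this cost \eqref{pl} is an equality, and so is \eqref{descent} with $\mu$ in place of $\beta$. The computation in Theorem~\ref{t:static} is then exact:
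\[
\E\|x_k\|^2=r^{\ell k}\|x_0\|^2,\qquad r=1-2\mu\alpha+(m+2)\mu^2\alpha^2\in(0,q].
\]
So \eqref{target} reads $r^{\ell(k+1)}\le(1-2\mu\gamma\ell)^k$. For $0<\gamma<\frac1{2\mu\ell}$, taking $k$-th roots shows that this holds for all $k$ if and only if
\begin{equation}\label{threshold}
\gamma\le\frac{1-r^\ell}{2\mu\ell}.
\end{equation}
This has three consequences.
\begin{itemize}
\item \emph{The threshold $\gamma_*$ is exact when $\beta=\mu$.} In that case $r=q$, for every $m$, $\alpha$ and $\ell$.
\item \emph{The whole interval $(0,\tilde\gamma)$ cannot be allowed.} Fix any $m$, $\mu\le\beta$ and $0<\alpha<\frac2{\beta(m+4)}$. Once $\ell\ge\frac1{2\mu\gamma_0}$, we have $\tilde\gamma=\frac1{2\mu\ell}$, which exceeds the right side of \eqref{threshold}.
\item \emph{The constant $1-1/e$ is optimal.} Fix any $m$ and $\mu\le\beta$, take $\alpha=\frac1{2\mu\ell}$ and let $\ell\to\infty$. Then $2\mu\tilde\gamma\ell\to1$, while $1-r^\ell\to1-1/e$.
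\end{itemize}

For a numerical instance, let $m=\mu=\beta=1$, $\alpha=0.2$, $\ell=5$ and $x_0=1$. Then $\tilde\gamma=0.1$ and $r=0.72$. At $\gamma=0.099$ and $k=1$, the left side of \eqref{target} is $0.72^{10}>0.037$ and the right side is $0.01$.

The discrepancy comes from step (a) in the proof of \citet[Theorem~17]{msm}. That step bounds the optimality gap at each inner iterate from below by the gap at $x_k$, although the expected gaps decrease. Its effect is to replace $(1-2\mu\gamma)^\ell$ by $1-2\mu\gamma\ell$, which is smaller for $\ell\ge2$.

\section{Conclusion}\label{s:concl}

The tracking bound for online forward gradients follows from three elementary facts. The squared distance to the minimisers is at most $2/\mu$ times the cost, an update multiplies the expected cost by at most $q$, and a change of cost adds at most $\eta_0$. Together they give the inequality of \citet{msm} for $\gamma\le\gamma_*$, which includes the largest fixed fraction of their interval on which it is always true. We do not claim that $\gamma_*$ is the exact threshold when $\mu<\beta$, or that the drift term is optimal on its own.

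\appendix

\section{Proof of Proposition~\ref{p:prox}}\label{app}

Let $f=\cL-\cL^*\ge0$. For any $y$ and any $v\in\partial h(y)$, put $w=\nabla g(y)+v$. Inserting the subgradient inequality for $h$ into \eqref{proxpl} at the point $y$ gives
\begin{equation}\label{sub}
2\mu f(y)\le-2\beta\min_d\Big\{\langle w,d\rangle+\frac\beta2\|d\|^2\Big\}=\|w\|^2\le(c_1+c_2)^2 .
\end{equation}
So the continuous function $f$ is bounded.

Fix $x$ and $\varepsilon>0$, and now let $y$ maximise $z\mapsto f(z)-\varepsilon\|z-x\|$. Then $f(x)\le f(y)$, and $f(z)\le f(y)+\varepsilon\|z-y\|$ for all $z$. With $w$ as above, differentiability of $g$ and convexity of $h$ give
\[
f(y+tw)\ge f(y)+t\|w\|^2+o(t)\qquad\text{as }t\downarrow0 .
\]
Hence $\|w\|\le\varepsilon$, and \eqref{sub} yields $f(x)\le f(y)\le\varepsilon^2/(2\mu)$. Letting $\varepsilon\downarrow0$ shows that $f(x)=0$. \qed

\end{document}
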